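# The Price of a Skipped Label: Active Learning with Expert Advice and Few Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

The deterministic active forecasters of Zhao, Hoi and Zhuang pay an extra regret of $\delta(T-Q)$ when they request $Q$ of $T$ labels and skip rounds on which the experts disagree by at most $\delta$. Forecasters that toss a fresh coin in every round avoid this linear term. In this paper, we determine how far the term can be improved with $b$ random bits in total. If $Q$ is at least a fixed fraction of $T$, the minimax regret is $\Theta(\delta(T-Q)/2^b)+\widetilde\Theta(\delta\sqrt T)$, and the constants in the first term do not depend on the number of experts. Thus $(\frac12+o(1))\log_2T$ bits are necessary and sufficient to skip a constant fraction of the labels at nearly optimal regret. The upper bound holds in a strong form: the regrets of all $2^b$ seeds in excess of $\widetilde O(\delta\sqrt T)$ add up to $O(\delta(T-Q))$. We also prove that no forecaster whose requests are fixed by its seed can match this bound as the number of experts grows.

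## 1 Introduction

In learning with expert advice, a forecaster combines the predictions of $N$ experts over $T$ rounds and is compared with the best of them. The model goes back to Littlestone and Warmuth [13] and Vovk [17]. When every label is revealed, a deterministic forecaster attains regret $\sqrt{(T/2)\ln N}$ under the absolute loss [3].

There are two established ways to save labels. Zhao, Hoi and Zhuang [19] (see also Hao et al. [9]) keep the forecaster deterministic and skip a label when the experts nearly agree. With tolerance $\delta$ and $Q$ requests, their regret bound grows by $\delta(T-Q)$. Label efficient forecasters instead request labels at random [10]. Cesa-Bianchi, Lugosi and Stoltz [4] obtain the optimal regret $O(T\sqrt{(\ln N)/Q})$ in this way, and Castro, Hellström and van Erven [2] adapt the sampling probability to the advice. Both use a fresh coin in every round.

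To our knowledge, the range between these extremes has not been determined. For binary advice, Newman's generic argument [14] reduces the randomness to $O(\log(NT))$ bits, but gives neither the threshold nor the regret below it. Algorithms with few random bits have been studied in competitive analysis by Reingold, Westbrook and Sleator [16] and by Cosson and Massoulié [6], whose view of the seeds as a team we share. There every seed sees the whole input, whereas our seeds see different labels. Chase and Mehalel [5] study fully deterministic learners under a different form of partial feedback.

We show that each random bit halves the price of a skipped label, up to a constant factor. For any fixed $\rho>0$ and $Q\ge\rho T$, the minimax regret $\mathcal R$ with $b$ bits and disagreement at most $\delta$ satisfies

$$\delta\max\Big\{\frac{T-Q}{2^{b+1}},\frac{\sqrt T}{4}\Big\}\le\mathcal R\le C_\rho\,\delta\Big(\frac{T-Q}{2^b}+\sqrt T\ln T\ln(NT)\Big).\tag{1}$$

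Most of the work lies in constructing a forecaster that meets the lower bound. Averaging $K=2^b$ independent sampling patterns leaves an error of order $K^{-1/2}$ per round, and the labels can be aligned with this error. We reach $K^{-1}$ because labels aligned with the sampling patterns are predictable. Each seed learns this dependence and recovers on its requested rounds what it loses on the others.

Section 2 fixes the model. Section 3 constructs and analyzes the forecaster. Section 4 proves the lower bounds, including a separation between active and passive sampling, and Section 5 concludes.

## 2 Problem Setting and Background

Let $T,N\ge2$. In round $t$ the forecaster sees advice $f_t=(f_{1,t},\dots,f_{N,t})\in[0,1]^N$, predicts $p_t\in[0,1]$, and decides whether to request the label $y_t\in\{0,1\}$. In either case it suffers the loss

$$|p_t-y_t|=y_t+\sigma_tp_t,\qquad\sigma_t=1-2y_t.$$

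Put $J_t=[\min_if_{i,t},\max_if_{i,t}]$. The length of $J_t$ is the *disagreement*. For $\delta\in(0,1]$, a *$\delta$-sequence* is a sequence of advice and labels with disagreement at most $\delta$ in every round. The case $\delta=1$ is unrestricted. A forecaster is *in-range* if it always predicts in $J_t$, as those of [19] do.

A *$K$-seed forecaster* is a list of $K$ deterministic forecasters, called seeds, one of which is drawn uniformly at the start. Using $b$ random bits means $K=2^b$. The sequence may depend on the list but not on the draw. If seed $k$ predicts $p_{k,t}$, its regret is

$$R_k=\max_{i}\sum_{t=1}^T\sigma_t(p_{k,t}-f_{i,t}).$$

The forecaster has *budget* $Q$ if no seed ever requests more than $Q$ labels. We study

$$\mathcal R=\inf\ \sup\ \frac1K\sum_{k=1}^K\max\{R_k,0\},$$

where the infimum is over $K$-seed forecasters with budget $Q$ and the supremum is over $\delta$-sequences. The positive part prevents lucky seeds from compensating for unlucky ones. We will also obtain (1) for the ordinary expected regret when forecasters are in-range or $\delta=1$.

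We use the standard bound for the exponentially weighted average forecaster (EWAF) [3, Theorem 2.2]. Here $e_i$ denotes the $i$-th unit vector.

**Theorem 1.** *Suppose the entries of each $g_t\in\mathbb R^N$ lie in an interval of length 1. Let $\eta>0$, and let $w_t$ be the probability vector proportional to $\exp(-\eta\sum_{s<t}g_s)$. Then for all $i$ and $n\le T$,*

$$\sum_{t\le n}\langle w_t-e_i,g_t\rangle\le\frac{\ln N}\eta+\frac{\eta T}8.$$

We also use Hoeffding's lemma: if $z$ is Bernoulli($\rho$), then $\mathbb Ee^{s(z-\rho)}\le e^{s^2/8}$ for all real $s$. The letter $C$ denotes absolute constants that may differ between occurrences.

## 3 Active Learning with Few Random Bits

Fix $\rho\in(0,1/2]$. As in [19], call a round *confident* if its disagreement is at most $\delta$. On the other rounds every seed requests the label and runs a separate, optimally tuned EWAF. On the confident rounds each seed will request about a fraction $\rho$ of the labels at most.

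Renumber the confident rounds $1,\dots,n$. The number $n\le T$ need not be known in advance. We normalize their advice by the map $x\mapsto(x-\min_if_{i,t})/\delta$ and map predictions back at the end, which multiplies the regret by $\delta$. Hence we may assume $J_t=[0,D_t]$ with $D_t\le1$.

The construction has three parts: a common request schedule, a tracker of moving weight vectors, and an inequality that pays for their movement.

*The request schedule.* Consider one round with $J=[0,D]$, and let $z\in\{0,1\}^K$ indicate which seeds request the label. Fix a set $B$ of $m\ge1$ seeds and write $\operatorname{av}$ for the average over $k\in B$. Take numbers $\phi,a_k,a_k'\in J$. Later, $\phi$ will be the advice of the best expert, $a_k$ the EWAF prediction of seed $k$, and $a'_k$ an improvement of $a_k$ in hindsight. Define

$$M_k=\frac{\phi+a_k+a'_k}3,\qquad M=\operatorname{av}M_k,\qquad x_k=M_k-M+\frac{a_k-\phi}\rho,$$

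$$\xi=\frac1\rho\operatorname{av}\big[(z_k-\rho)x_k\big],\qquad\zeta=\operatorname{av}(z_k-\rho),$$

$$u=M+\xi,\qquad\Psi=\operatorname{dist}(u,J)+|\zeta\xi|.\tag{2}$$

The next theorem shows what happens if skipping seeds predict $a_k$ and requesting seeds predict $u$. Up to an error of order $1/m$, the skipping seeds disappear from the regret.

**Theorem 2.** *For every $z$,*

$$\operatorname{av}\big[(1-z_k)a_k+z_ku\big]-\phi=\operatorname{av}\Big[z_k\Big(\big(\tfrac1\rho-\tfrac13\big)(a_k-\phi)+\tfrac13(a'_k-a_k)\Big)\Big]+\zeta\xi.\tag{3}$$

*If the $z_k$ are independent Bernoulli($\rho$) variables, then $\mathbb E\exp(\rho^4m\Psi/5)\le2$.*

*Proof.* The left side of (3) equals

$$\operatorname{av}(a_k-\phi)+\operatorname{av}[z_k(M-a_k)]+(\rho+\zeta)\xi.$$

Since $\rho\xi=\operatorname{av}[z_kx_k]-\operatorname{av}(a_k-\phi)$, this is $\operatorname{av}[z_k(x_k+M-a_k)]+\zeta\xi$. Substituting $x_k$ gives (3).

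For the second claim, note that $|x_k|\le2/\rho$ and also $|x_k|\le M_k+M+3M_k/\rho$. The latter gives $\operatorname{av}|x_k|\le4M/\rho$, so $\operatorname{av}x_k^2\le8M/\rho^2$. Reflecting $\phi,a_k,a'_k$ about $D/2$ changes the sign of $x_k$ and replaces $M$ by $D-M$. Therefore

$$\operatorname{av}x_k^2\le8\beta/\rho^2,\qquad\beta=\min\{M,D-M\}\le\tfrac12.$$

Put $\theta=\rho^4m$. Hoeffding's lemma yields $\mathbb Ee^{s\xi}\le e^{s^2\beta/\theta}$. Taking $s=\pm\theta$, we get

$$\mathbb Ee^{\theta\operatorname{dist}(u,J)}\le1+e^{-\theta M}\,\mathbb Ee^{-\theta\xi}+e^{-\theta(D-M)}\,\mathbb Ee^{\theta\xi}\le3.$$

Both $X=\xi$ and $X=\zeta$ satisfy $\mathbb Ee^{sX}\le e^{s^2/(2\theta)}$. Averaging over a centered Gaussian $s$ of variance $\theta/2$ gives $\mathbb Ee^{\theta X^2/4}\le\sqrt2$. Finally,

$$\frac{\theta\Psi}5\le\frac15\,\theta\operatorname{dist}(u,J)+\frac25\cdot\frac{\theta\xi^2}4+\frac25\cdot\frac{\theta\zeta^2}4.$$

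By convexity, $\mathbb Ee^{\theta\Psi/5}\le(3+4\sqrt2)/5<2$. □

We now choose the vectors $z_t$ without randomness and without labels, so that every seed can compute the requests of all seeds. The proof combines pessimistic estimators [15], a prior on switching experts [11], and lazy sampling of weights [8, 12]. The *variation* of a sequence of probability vectors is $\frac12\sum_t\|w_{t+1}-w_t\|_1$. Put $\Delta=\sqrt{(T/2)\ln(2K)}$.

**Theorem 3.** *There is a deterministic rule that computes $z_t$ from $f_1,\dots,f_t$ and has the following properties for all advice and all $n\le T$.*

*(i) Every seed satisfies $\sum_{t\le n}z_{k,t}\le\rho n+\Delta$.*

*(ii) Take any expert $i$ and any set $B$ of $m\ge1$ seeds. For $k\in B$, take any sequences $(w_{k,t})_{t\le T}$ and $(w'_{k,t})_{t\le T}$ of probability vectors, each of variation at most $\sqrt T$. Define $\Psi_t$ by (2) with*

$$\phi=f_{i,t},\qquad a_k=\langle w_{k,t},f_t\rangle,\qquad a'_k=\langle w'_{k,t},f_t\rangle.\tag{4}$$

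*Then*

$$\sum_{t\le n}\Psi_t\le C\rho^{-4}\Big(\frac nm+\sqrt T\ln(NT)+\ln K\Big).$$

*Proof.* Give a path $\iota\in[N]^T$ with $s$ switches the weight $\pi_0(\iota)=(eN)^{-1}(NT)^{-s}$. These weights sum to $e^{-1}(1+\frac{N-1}{NT})^{T-1}\le1$.

A *configuration* $\omega$ consists of an expert $i$, a nonempty set $B$, and two paths $\iota_k,\iota'_k$ for each $k\in B$. Its weight is

$$\pi(\omega)=\frac1N(2K)^{-|B|}\prod_{k\in B}\pi_0(\iota_k)\pi_0(\iota'_k).$$

The total weight is at most $(1+\frac1{2K})^K-1<1$. Let $\Psi_t(\omega)$ be given by (2) with $\phi=f_{i,t}$, $a_k=f_{\iota_k(t),t}$ and $a'_k=f_{\iota'_k(t),t}$. With $\alpha=\sqrt{8\ln(2K)/T}$, define

$$\Phi_t=\sum_\omega\frac{\pi(\omega)}{2^t}\exp\Big(\frac{\rho^4|B|}5\sum_{s\le t}\Psi_s(\omega)\Big)+\frac1K\sum_{k=1}^K\exp\Big(\alpha\sum_{s\le t}(z_{k,s}-\rho)-\frac{\alpha^2t}8\Big).$$

After seeing $f_t$, choose the lexicographically first $z_t$ that minimizes $\Phi_t$. Independent Bernoulli($\rho$) coordinates would give $\mathbb E\Phi_t\le\Phi_{t-1}$, by Theorem 2 and Hoeffding's lemma. Hence $\Phi_n\le\Phi_0\le2$.

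Each summand of $\Phi_n$ is thus at most 2. For the second sum this gives $\sum_t(z_{k,t}-\rho)\le\ln(2K)/\alpha+\alpha T/8=\Delta$, which is (i). For the first sum it gives, for every $\omega$ with $|B|=m$,

$$\sum_{t\le n}\Psi_t(\omega)\le\frac5{\rho^4m}\Big((n+1)\ln2+\ln\frac1{\pi(\omega)}\Big).\tag{5}$$

To prove (ii), keep the advice and the schedule fixed. Draw $\iota_k$ as a Markov chain with marginals $w_{k,t}$, coupling consecutive marginals maximally. Its expected number of switches equals the variation. Draw $\iota'_k$ in the same way. Then

$$\mathbb E\ln\frac1{\pi(\omega)}\le\ln N+m\big(\ln(2K)+2\ln(eN)+2\sqrt T\ln(NT)\big).$$

For fixed $z$ and $\phi$, both $u$ and $\xi$ are affine in $(a_k,a'_k)_{k\in B}$, so $\Psi$ is convex in these variables. Thus $\Psi_t\le\mathbb E\Psi_t(\omega)$, and averaging (5) proves (ii). □

*Tracking the corrected prediction.* A seed cannot compute $u$, which depends on $B$, on the best expert, and on labels that the seed has not seen. It will compete with $u$ instead.

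Let $H=1+\lceil\log_2T\rceil$, and let $\mathcal D$ be the tree of dyadic intervals of $\{1,\dots,2^{H-1}\}$. Each $t$ lies in $H$ of these intervals. For a sequence $v=(v_t)_{t\le2^{H-1}}$ of vectors, put

$$\|v\|_{\mathcal D}=\min\Big\{\Big(\sum_{I\in\mathcal D}\|c_I\|_1^2\Big)^{1/2}:\ v_t=\sum_{I\ni t}c_I\text{ for all }t\Big\}.$$

This is a quotient norm, so it satisfies the triangle inequality. The following tracker runs the $p$-norm algorithm [7] on each interval. Multiresolution representations of a moving comparator are also used by Zhang, Cutkosky and Paschalidis [18].

**Theorem 4.** *Let $d\ge3$ and $\nu>0$. There is a deterministic rule that computes $v_t\in\mathbb R^d$ from $\gamma_1,\dots,\gamma_{t-1}\in[-1,1]^d$ such that, for every sequence $v^*$ and every $n\le T$,*

$$\sum_{t\le n}\langle v_t-v_t^*,\gamma_t\rangle\le\frac{\|v^*\|_{\mathcal D}^2}{2\nu}+3\nu HT\ln d.$$

*Proof.* Let $q=2\ln d\ge2$ and $P(G)=\frac12\|G\|_q^2$. The function $P$ is $(q-1)$-smooth with respect to $\|\cdot\|_q$ [1, Example 5.11]. For $\gamma\in[-1,1]^d$ we have $\|\gamma\|_q^2\le d^{2/q}=e$, and therefore

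$$P(G-\gamma)\le P(G)-\langle\nabla P(G),\gamma\rangle+3\ln d.$$

Set $G_{I,t}=-\sum_{s\in I,\,s<t}\gamma_s$ and $v_t=\nu\sum_{I\ni t}\nabla P(G_{I,t})$. Telescoping on each interval gives

$$\sum_{t\le n}\langle v_t,\gamma_t\rangle\le-\nu\sum_IP(G_{I,n+1})+3\nu HT\ln d.$$

If $v_t^*=\sum_{I\ni t}c_I$, then

$$-\sum_{t\le n}\langle v^*_t,\gamma_t\rangle=\sum_I\langle c_I,G_{I,n+1}\rangle\le\sum_I\Big(\frac{\|c_I\|_1^2}{2\nu}+\nu P(G_{I,n+1})\Big).$$

Adding the two inequalities proves the claim. □

*Paying for movement.* The weights of EWAF can have a large norm $\|\cdot\|_{\mathcal D}$. In that case, however, looking ahead at the weights yields a proportionally large gain. This is a multiscale form of the be-the-leader argument [12].

**Theorem 5.** *In the setting of Theorem 1, let $g_t=0$ for $t>n$. There are probability vectors $w'_t$ and a number $V\ge0$ such that*

*(i) $\sum_t\langle w'_t-w_t,g_t\rangle\le-V/(2\eta H)$;*

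*(ii) $\|w\|_{\mathcal D}^2\le1+V$ and $\|w'\|_{\mathcal D}^2\le1+V$;*

*(iii) both $w$ and $w'$ have variation at most $\eta T$.*

*Proof.* Write $I^-=\min I$ and $I^+=1+\max I$. Define

$$w'_t=\frac1H\sum_{I\ni t}w_{I^+},\qquad b_I=w_{I^+}-w_{I^-},\qquad V=\sum_{I\in\mathcal D}\|b_I\|_1^2.$$

(i) Let $g_I=\sum_{t\in I}g_t$. Jensen's inequality and the update rule give

$$\sum_{t\in I}\langle w_t,g_t\rangle\ge-\frac1\eta\sum_{t\in I}\ln\langle w_t,e^{-\eta g_t}\rangle=-\frac1\eta\ln\langle w_{I^-},e^{-\eta g_I}\rangle=\langle w_{I^+},g_I\rangle+\frac{\mathrm{KL}(w_{I^+}\|w_{I^-})}\eta.$$

By Pinsker's inequality the divergence is at least $\|b_I\|_1^2/2$. Sum over $I$ and divide by $H$.

(ii) Descend from the root to the leaf $\{t\}$. The vector $w_{I^-}$ is unchanged on entering a left child. On entering a right child with sibling $I'$, it changes by $b_{I'}$. At the leaf it equals $w_t$. This represents $w$ with a probability vector at the root and each $b_I$ used at most once, so $\|w\|_{\mathcal D}^2\le1+V$.

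Similarly, $w_{I^+}$ is unchanged on entering a right child and changes by $-b_{I'}$ on entering a left child with sibling $I'$. Stopping the descent at a fixed level gives a sequence of squared norm at most $1+V$. The sequence $w'$ is the average of these $H$ sequences.

(iii) Since $w_{t+1}\ge e^{-\eta}w_t$ coordinatewise, each of the $n$ updates contributes at most $1-e^{-\eta}\le\eta$ to the variation. Each of the $H$ sequences in (ii) is a subsequence of $w$ with repetitions, so its variation is also at most $\eta T$. The same holds for their average. □

We can now assemble the forecaster. Set

$$\eta=\frac1{H\sqrt T},\qquad\nu=\frac{48}{\rho^4\sqrt T},\qquad d=(K+1)N.$$

The tracker uses the features

$$F_t=\big(f_t,\ (z_{1,t}-\rho)f_t,\ \dots,\ (z_{K,t}-\rho)f_t\big)\in[-1,1]^d$$

and the convex, 1-Lipschitz loss $h_t(x)=\max\{\sigma_tx,\min_{p\in J_t}\sigma_tp\}$. If $\Pi_t$ denotes projection onto $J_t$, then for all real $x$,

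$$\sigma_t\Pi_t(x)\le h_t(x)\le\sigma_tx+\operatorname{dist}(x,J_t).\tag{6}$$

---

**Algorithm 1** Seeded Active Forecaster (seed $k$, confident rounds)

**Initialize** the weights $w_{k,1}$ of Theorem 1 and the tracker $v_{k,1}$ of Theorem 4.

**For** $t=1,2,\dots$:

1. Receive $f_t$, compute $z_t$ by Theorem 3, and form $F_t$.
2. If $z_{k,t}=0$, predict $\langle w_{k,t},f_t\rangle$ and skip the label. Set $g_{k,t}=0$ and $\gamma_{k,t}=0$.
3. If $z_{k,t}=1$, predict $\Pi_t(\langle v_{k,t},F_t\rangle)$ and request the label. Set $g_{k,t}=\sigma_tf_t$ and $\gamma_{k,t}=\lambda F_t$, where $\lambda$ is the right derivative of $h_t$ at $\langle v_{k,t},F_t\rangle$.
4. Update the weights with $g_{k,t}$ and the tracker with $\gamma_{k,t}$.

---

**Theorem 6.** *On every sequence with $n$ confident rounds, every seed skips at least $(1-\rho)n-\Delta$ labels, and every set $B$ of $m\ge1$ seeds satisfies*

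$$\frac1m\sum_{k\in B}R_k\le\sqrt{\frac{T\ln N}2}+C\rho^{-4}\delta\Big(\frac nm+\sqrt T\ln T\ln(NK)\Big).$$

*The first term is absent if all rounds are confident.*

*Proof.* The count of skipped labels is Theorem 3(i). Let $i$ be the best expert on the whole sequence. By Theorem 1, the rounds that are not confident contribute at most the first term. It remains to bound the regret against $i$ on the normalized confident rounds.

For $k\in B$, apply Theorem 5 to $(g_{k,t})_t$ to obtain $w'_k$ and $V_k$. Put $\bar V=\operatorname{av}V_k$. Define $u_t,\xi_t,\zeta_t,\Psi_t$ by (2) and (4).

First we represent $u_t$ in the features. Let

$$\mu_k=\frac{e_i+w_k+w'_k}3,\qquad\mu=\operatorname{av}\mu_k,\qquad X_k=\mu_k-\mu+\frac{w_k-e_i}\rho,$$

all regarded as sequences in $t$. Then $u_t=\langle v_t^*,F_t\rangle$, where the first block of $v^*$ is $\mu$, the block of each $k\in B$ is $X_k/(\rho m)$, and the other blocks vanish.

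Let $W=\sqrt{1+\bar V}$. Theorem 5(ii), the triangle inequality and concavity of the square root give $\|\mu\|_{\mathcal D}\le\operatorname{av}\|\mu_k\|_{\mathcal D}\le W$ and $\operatorname{av}\|X_k\|_{\mathcal D}\le(2+2/\rho)W\le3W/\rho$. Hence $\|v^*\|_{\mathcal D}\le4W/\rho^2$.

By (6), convexity of $h_t$ and Theorem 4, every $k\in B$ satisfies

$$\begin{aligned}\sum_tz_{k,t}\sigma_t(p_{k,t}-u_t)&\le\sum_t\langle v_{k,t}-v^*_t,\gamma_{k,t}\rangle+\sum_t\operatorname{dist}(u_t,J_t)\\&\le\frac{(1+\bar V)\sqrt T}6+\frac{144H\sqrt T\ln d}{\rho^4}+\sum_t\operatorname{dist}(u_t,J_t).\end{aligned}\tag{7}$$

Next, multiply (3) by $\sigma_t$ and sum over $t$. Since $g_{k,t}=z_{k,t}\sigma_tf_t$, Theorems 1 and 5(i) give

$$\begin{aligned}&\operatorname{av}\sum_t\sigma_t\big((1-z_{k,t})p_{k,t}+z_{k,t}u_t-f_{i,t}\big)\\&\quad=\big(\tfrac1\rho-\tfrac13\big)\operatorname{av}\sum_t\langle w_{k,t}-e_i,g_{k,t}\rangle+\tfrac13\operatorname{av}\sum_t\langle w'_{k,t}-w_{k,t},g_{k,t}\rangle+\sum_t\sigma_t\zeta_t\xi_t\\&\quad\le\frac1\rho\Big(H\sqrt T\ln N+\frac{\sqrt T}8\Big)-\frac{\bar V\sqrt T}6+\sum_t|\zeta_t\xi_t|.\end{aligned}\tag{8}$$

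Average (7) over $B$ and add (8). The terms in $\bar V$ cancel, leaving

$$\operatorname{av}\sum_t\sigma_t(p_{k,t}-f_{i,t})\le C\rho^{-4}H\sqrt T\ln d+\sum_t\Psi_t.$$

By Theorem 5(iii), all variations are at most $\eta T\le\sqrt T$. So Theorem 3(ii) bounds the last sum. Multiplying by $\delta$ completes the proof. □

*Remark.* The active weighted average forecaster of [19] skips all $n$ confident rounds, and its bound contains the term $\delta n$. Algorithm 1 skips nearly a fraction $1-\rho$ of the same rounds. Taking $B=[K]$ shows that its expected regret contains only $O_\rho(\delta n/K)$.

**Corollary 7.** *If $\rho T\le Q\le T$, there is an in-range $K$-seed forecaster with budget $Q$ such that, on every $\delta$-sequence and for every $B\subseteq[K]$,*

$$\sum_{k\in B}R_k\le C\rho^{-4}\delta\Big(T-Q+|B|\sqrt T\ln T\ln(NK)\Big).$$

*Proof.* Let $r=\lceil\Delta/\rho\rceil$. In the first $\min\{r,T\}$ rounds, follow expert 1 and request nothing. This costs at most $\delta r$, and we are done if $r\ge T$.

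Otherwise run Algorithm 1 on the next $n=\min\{T-r,\,2(T-Q)\}$ rounds. On any remaining rounds, request every label and run EWAF on the normalized advice. Each seed skips at least

$$r+(1-\rho)n-\Delta\ge(1-\rho)(r+n)\ge T-Q$$

labels, because $r+n$ either equals $T$ or is at least $2(T-Q)$. The total regret is at most the sum of the regrets on the three parts. Theorems 1 and 6 give the claim. □

## 4 Lower Bounds

The proofs below draw the sequence at random, simulating seeds from the list. The sequence never depends on which seed is actually drawn. A bound in expectation therefore yields a fixed sequence with the same property.

### 4.1 Lower Bound on the Total Regret

For one deterministic forecaster, the adversary can hide a bit in the skipped labels. With many seeds, we must also ensure that the seeds which see this bit cannot profit from it.

**Theorem 8.** *For every $K$-seed forecaster with budget $Q$ and every $1\le j\le K$, some $\delta$-sequence satisfies*

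$$\sum_{k=1}^K\max\{R_k,0\}\ge\frac{\delta\,j\,(T-jQ)}2.$$

*If the forecaster is in-range or $\delta=1$, the same holds for $\sum_kR_k$.*

*Proof.* Use two experts that always advise $0$ and $\delta$, duplicated if $N>2$. Draw a fair bit $Y$. If one of the seeds $1,\dots,j$ requests the label of round $t$, let $y_t$ be a fresh fair coin. Otherwise call the round *hidden* and set $y_t=Y$. At least $T-jQ$ rounds are hidden.

Comparing with the expert $\delta Y$ gives $R_k\ge\sum_t\sigma_t(p_{k,t}-\delta Y)$. For every seed, the coin rounds contribute zero in expectation.

The set of hidden rounds and the predictions of seeds $1,\dots,j$ are functions of the coins alone. Averaging over $Y$, each hidden round contributes $\delta/2$ for each of these seeds. This proves the first claim.

If all predictions lie in $[0,\delta]$, a hidden round contributes $|p_{k,t}-\delta Y|\ge0$ for every other seed. This proves the second claim. □

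Taking $j=\lfloor1/(2\rho)\rfloor$ shows that the factor $\rho^{-4}$ in Corollary 7 cannot be reduced below order $\rho^{-1}$. Taking $j=1$ gives the main result.

**Corollary 9.** *For $K=2^b$ and $\rho T\le Q\le T$, the bounds (1) hold with $C_\rho=C\rho^{-4}$. They also hold for the minimax expected regret of in-range forecasters, and of all forecasters when $\delta=1$.*

*Proof.* For the upper bound, use only $\min\{b,\lfloor\log_2T\rfloor\}$ bits. This increases $(T-Q)/K$ by at most 2. Apply Corollary 7 with $B=\{k:R_k>0\}$.

The first lower bound is Theorem 8. For the second, use the same two experts and let all labels be fair coins. Each seed has expected regret $\frac\delta2\mathbb E|S|$, where $S=\sum_t\sigma_t$. By Hölder's inequality,

$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge\sqrt{T/3}.\qquad\square$$

*Remark.* Fix $\delta$ and $Q/T\in(0,1)$, and let $\ln N$ be polylogarithmic in $T$. Regret $o(T)$ is attainable exactly when $b\to\infty$, however slowly. The least number of bits that gives regret $\sqrt T\operatorname{polylog}T$ is $\frac12\log_2T-O(\log\log T)$.

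### 4.2 Lower Bound on the Tail of the Regret

Apply Corollary 7 to the $m$ worst seeds. It shows that the $m$-th largest regret is $O_\rho(\delta T/m)+\widetilde O_\rho(\delta\sqrt T)$. For large pools of experts, the factor $1/m$ cannot be improved.

**Theorem 10.** *Let $Q\le T/2$, and let $L\le\min\{K/8,\log_2N\}$ be a positive integer dividing $T$. Consider a $K$-seed forecaster with budget $Q$, and suppose that it is in-range or $\delta=1$. On some $\delta$-sequence, at least $L/256$ seeds satisfy*

$$R_k\ge\frac{\delta T}{16L}-\delta\sqrt{2T\ln(256K)}.$$

*Proof.* Split the rounds into $L$ segments of length $\ell=T/L$. For each $x\in\{0,1\}^L$, use an expert that advises $\delta x_j$ throughout segment $j$. Draw independent fair bits $Y_1,\dots,Y_L$.

At the start of segment $j$, look for a seed that has not yet been attacked and that, given the past, would skip at least $\ell/4$ labels of the segment in expectation under fair coins. If there is none, use fair coins. Otherwise *attack* the first such seed: use fresh coins on the rounds it requests and $Y_j$ on the rounds it skips.

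Let $A$ be the number of attacks. Counting the skips of all seeds gives

$$KT/2\le K\ell\,\mathbb EA+LT+KT/4,$$

so $\mathbb EA\ge L/8$.

Comparing with the expert $(Y_j)_j$ gives $R_k\ge U_k+Z_k$. Here $U_k\ge0$ is the sum of $|p_{k,t}-\delta Y_j|$ over the rounds without a coin. The contribution $Z_k$ of the coin rounds is a martingale sum with increments bounded by $\delta$.

During its attack a seed sees only fair coins, so it skips at least $\ell/8$ labels with probability at least $1/8$. Its predictions in that segment do not depend on $Y_j$. In that event, at least one of the two values of $Y_j$ gives $U_k\ge\delta\ell/16$. The expected number of seeds with $U_k\ge\delta\ell/16$ is therefore at least $\mathbb EA/16\ge L/128$.

By Azuma's inequality, the expected number of seeds with $Z_k<-\delta\sqrt{2T\ln(256K)}$ is at most $1/256$. Subtracting proves the claim. □

### 4.3 Comparison with Passive Sampling

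Call a forecaster *passive* if its requests $z_{k,t}$ depend only on $k$ and $t$. The random baselines in the experiments of [19] are of this kind. With unlimited randomness, passive sampling attains the minimax rate [4]. With few bits it is strictly worse than active sampling.

**Theorem 11.** *Consider a passive $K$-seed forecaster with budget $Q$, and suppose that it is in-range or $\delta=1$. Some $\delta$-sequence satisfies*

$$\sum_{k=1}^KR_k\ge\frac{\delta(T-Q)}2\min\{K,\lfloor\log_2N\rfloor\}.$$

*Proof.* Let $m=\min\{K,\lfloor\log_2N\rfloor\}$. For $x\in\{0,1\}^m$, put

$$c_t(x)=\sum_{k\le m}x_k(1-z_{k,t})\bmod2,$$

and let expert $x$ advise $\delta c_t(x)$. Draw $X$ uniformly from $\{0,1\}^m$ and set $y_t=c_t(X)$. Comparing with expert $X$ gives $R_k\ge\sum_t|p_{k,t}-\delta y_t|\ge0$ for every seed.

For $k\le m$, flipping $X_k$ preserves the advice and every label that seed $k$ requests. It reverses every label that seed $k$ skips. Each skipped round thus costs this seed $\delta/2$ in expectation. □

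For $N\ge2^K$, the expected regret of a passive forecaster is therefore at least $\delta(T-Q)/2$, the same lower bound as without randomness. Algorithm 1 escapes this bound because its schedule responds to the advice.

## 5 Conclusion

We determined how far the term $\delta(T-Q)$ in the bound of Zhao, Hoi and Zhuang can be improved as a function of the available randomness. When a constant fraction of the labels may be requested, $b$ bits divide it by $2^b$, and no forecaster does better by more than a constant factor. Passive sampling must lose a further factor of order $\min\{2^b,\log N\}$.

Several questions remain open. The $\sqrt T$ terms in (1) differ by logarithmic factors. The optimal dependence on $\rho$ lies between $\rho^{-1}$ and $\rho^{-4}$, so budgets $Q=o(T)$ are not settled. Finally, the schedule of Theorem 3 minimizes a potential with exponentially many terms, and we do not know a polynomial-time rule with the same guarantee.
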